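# Affine-Invariant Complexity of Successive Convex Relaxation Methods: An Exponential Lower Bound and a Dimension-Free Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Takeda bounded the number of iterations of successive convex relaxation methods by a polynomial in $1/\epsilon$ and in several coordinate-dependent measures of the data. We ask whether these measures can be replaced by an affine-invariant one, the range of the constraint functions over the initial convex set $C_0$. Suppose that there are $m$ quadratic constraints, each of range at most 1. For sufficiently small $\epsilon$ and $m\ge\epsilon^{-5}$, we construct a problem on the standard simplex that requires $m^{\Omega(1/\epsilon)}$ iterations to reach an $\epsilon$-convex-relaxation, whichever valid quadratic inequalities are used. Conversely, $(8m/\epsilon)^{O(1/\epsilon)}$ iterations suffice in every dimension in two cases: when all valid quadratic inequalities are used, and when the rank-2 models are applied on the standard simplex. In these two cases, the worst-case complexity is therefore $m^{\Theta(1/\epsilon)}$ for the above values of $m$ and $\epsilon$.

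**Keywords:** Complexity, Lower Bound, Nonconvex Quadratic Program, Convex Relaxation, Lift-and-Project Procedure, Martingale, Hilbert Transform.

## 1 Introduction.

Kojima and Takeda [11] studied how many iterations are needed by the successive convex relaxation methods of Kojima and Tunçel [12]. These methods extend the Lovász–Schrijver procedure [13] to the program

$$\text{maximize } c^Tx\ \text{ subject to }\ x\in F=\{x\in C_0: p_i(x)\le0\ (i=1,\dots,m)\}.\tag{1}$$

Here $C_0\subset R^n$ is nonempty, compact and convex, and the $p_i$ are quadratic. We consider only finite $m$.

An iteration adds to (1) a family $\mathcal P_k$ of quadratic inequalities valid for the current set $C_k$. It then obtains $C_{k+1}$ by a semidefinite programming (SDP) or semi-infinite linear programming (SILP) relaxation. As in [11], the goal is an *$\epsilon$-convex-relaxation*, that is, an iterate with

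$$F\subset C_k\subset\text{c.hull}(F(\epsilon)),\qquad F(\epsilon)=\{x\in C_0:p_i(x)\le\epsilon\ (i=1,\dots,m)\}.$$

Three choices of $\mathcal P_k$ will appear.

- Spherical-SDP Model: the inequalities describing balls that contain $C_k$.
- Rank-2 Models (SDP and SILP): the products of a coordinate bound for $C_0$ and a supporting linear inequality for $C_k$.
- Full Model (SDP or SILP): all quadratic inequalities valid for $C_k$.

For $\mathrm{diam}(F)>0$ and small $\epsilon$, Theorems 3.3 and 4.4 of [11] give iteration bounds for the first two choices. Up to a logarithmic factor, their orders are

$$\frac{\nu_{\rm lip}^2\,\nu_{\rm nc}\,\mathrm{diam}(C_0)^4}{\epsilon^3}\qquad\text{and}\qquad\frac{\nu_{\rm lip}^2\,\nu_{\rm nl}^2\,\mathrm{diam}(C_0)^6}{\epsilon^4}.\tag{2}$$

Here $\nu_{\rm lip}$ is a Euclidean Lipschitz constant of the $p_i$ on $C_0$. The nonconvexity $\nu_{\rm nc}$ and the nonlinearity $\nu_{\rm nl}$ bound $-\lambda_{\min}(Q)$ and $\sum_{j,l}|Q_{jl}|$, respectively, for the matrices $Q$ of the quadratic terms. Tunçel and Xu [16] extended the analysis to discretized methods, losing a factor of four.

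The quantities in (2) depend on the coordinates, although the notion of an $\epsilon$-convex-relaxation does not. They can also hide the dimension. For quadratic forms with entries in $[-1,1]$ on the standard simplex, $\nu_{\rm nc}$ can be $n$ and $\nu_{\rm nl}$ can be $n^2$. It is natural to try to replace them by the *range*

$$\nu_{\rm rg}=\max_i\Big(\max_{C_0}p_i-\min_{C_0}p_i\Big)\le\nu_{\rm lip}\,\mathrm{diam}(C_0).$$

Accuracy relative to the range is customary for quadratic programs on the simplex [2], and an affine-invariant reformulation succeeds for the Frank–Wolfe method [8]. We call (1) *normalized* if $\nu_{\rm rg}\le1$. Our main results concern normalized problems.

- **Lower bound (Theorem 3.4).** For $\epsilon\le10^{-5}$ and $m\ge\epsilon^{-5}$, there is a problem on the standard simplex for which every choice of the families $\mathcal P_k$ needs more than $T\ge m^{10^{-6}/\epsilon}$ iterations. The simplex has $2^T+2$ vertices. It can be replaced by a polytope of dimension $O(m\epsilon^{-2}T^3)$.
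- **Upper bound (Theorem 4.3).** For $\epsilon\le1$ and all $m$ and $n$, the iterate $C_k$ is an $\epsilon$-convex-relaxation once $k\ge(8m/\epsilon)^{440/\epsilon}$. This holds for the Full Model on any $C_0$, and for the Rank-2 Models on the standard simplex.

In the latter two settings, then, the range and the number of constraints can replace all the measures in (2). The price is an exponential dependence on $1/\epsilon$, and no choice of valid quadratic inequalities avoids it. We have not optimized the constants.

Earlier negative results include an example of slower than linear convergence [12, Section 8.3], and 0-1 programs that need as many Lovász–Schrijver rounds as they have variables [4, 6]. We know of no earlier lower bound for normalized problems that is superpolynomial in $m$ and $1/\epsilon$. As in [4, 6], we show by induction that certain points survive.

Two other lines of work influenced ours. Kalton, Konyagin and Veselý [10] used dyadic martingales to show that a bounded quadratic form on $\ell_1$ need not be a difference of continuous convex functions. This suggests the simplex as a source of hard problems. Drucker [5] and Qiao and Valiant [14] obtained a $2^{\Theta(1/\epsilon)}$ bound for a different problem, selective prediction, by considering many time scales at once. Both of our proofs share that feature.

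## 2 Preliminaries.

### 2.1 Notation and Symbols.

Let $e_j$ be the $j$th unit vector, $\mathbf 1$ the vector of ones, and $\Delta_n=\{x\ge0:\mathbf 1^Tx=1\}$ the standard simplex, with $n\ge2$. Put $\alpha(d,C)=\max\{d^Tx:x\in C\}$. All random variables take finitely many values.

For $p(x)=\gamma+2g^Tx+x^TQx$ with $Q$ symmetric, define

$$\hat p(x,X)=\gamma+2g^Tx+\mathrm{tr}(QX),\qquad b(x,y)=\gamma+g^T(x+y)+x^TQy.$$

We write $b_i$ for the function $b$ associated with $p_i$. It is symmetric and affine in each argument, and

$$b_i(x,y)=2p_i\Big(\frac{x+y}2\Big)-\frac{p_i(x)+p_i(y)}2 .$$

Let $\underline p_i=\min_{C_0}p_i$. In a normalized problem it follows that

$$\underline p_i-1\le b_i(x,y)\le\underline p_i+2\qquad(x,y\in C_0).\tag{3}$$

In particular, if $b_i$ takes a nonpositive value on $C_0\times C_0$, then $p_i\le2$ on $C_0$.

### 2.2 The Relaxation Methods.

A *successive convex relaxation method* chooses, for $k=0,1,\dots$, a set $\mathcal P_k$ of quadratic functions that are nonpositive on $C_k$. In the SILP version, $C_{k+1}$ consists of the $x\in C_0$ for which some symmetric matrix $X$ satisfies

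$$\hat p(x,X)\le0\quad\text{for all }p\in\{p_1,\dots,p_m\}\cup\mathcal P_k.\tag{4}$$

The SDP version also requires $X-xx^T$ to be positive semidefinite. If an iterate is empty, we take all later ones to be empty. Every iterate is convex and contains $F$. The Rank-2 Models use the functions

$$-\big(d_0^Tx-\alpha(d_0,C_0)\big)\big(d^Tx-\alpha(d,C_k)\big),\qquad d_0\in\{\pm e_1,\dots,\pm e_n\},\quad\|d\|=1 .$$

The next two lemmas give a sufficient condition and a necessary condition for membership in $C_{k+1}$.

**Lemma 2.1.** *In every method, if $x',x''\in C_k$ and $p_i(x')+p_i(x'')\le0$ for all $i$, then $(x'+x'')/2\in C_{k+1}$.*

*Proof:* Let $x$ be the midpoint and $X=(x'x'^T+x''x''^T)/2$. Then $X-xx^T$ is positive semidefinite, and $\hat p(x,X)=(p(x')+p(x''))/2$ for every quadratic $p$. Hence (4) holds. ∎

**Lemma 2.2.** *Consider the Full Model, or a Rank-2 Model with $C_0=\Delta_n$. The iterates are compact. For each $x\in C_{k+1}$ there is a random pair $(v,y)\in C_0\times C_k$ such that*

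$$Ev=Ey=x,\qquad E\,b_i(v,y)\le0\quad(i=1,\dots,m).$$

*Proof:* Assume inductively that $C_k$ is compact, and let $(x,X)$ satisfy (4) with $x\in C_0$. It suffices to find a pair with $Ev=Ey=x$ and $E\,yv^T=X$. Indeed, we then have $E\,b_i(v,y)=\hat p_i(x,X)\le0$. Moreover, the closed set of admissible $(x,X)$ is then bounded, so its projection $C_{k+1}$ is compact.

In the Full Model, (4) includes every linear inequality valid for the compact set $\text{c.hull}\{(y,yy^T):y\in C_k\}$. So $(x,X)$ lies in this set, and we can take $v=y$.

In the Rank-2 Models, the choice $d_0=-e_j$ gives $d^TXe_j\le x_j\,\alpha(d,C_k)$ for all unit vectors $d$. Thus $Xe_j\in x_jC_k$. Since $C_k\subset\Delta_n$ and $X$ is symmetric, $X\mathbf 1=x$. Take $(v,y)=(e_j,Xe_j/x_j)$ with probability $x_j$, for each $j$ with $x_j>0$. ∎

### 2.3 A Criterion for Accuracy.

**Lemma 2.3.** *Let (1) be normalized and $0<\epsilon\le1$. If a random point $z\in C_0$ lies outside $F(\epsilon/2)$ with probability $\delta\le\epsilon/8$, then $Ez\in\text{c.hull}(F(\epsilon))$.*

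*Proof:* We may assume $\delta>0$. Put $w=E[z\mid z\notin F(\epsilon/2)]\in C_0$. Then

$$Ez=E\big[(1-\delta)z+\delta w\ \big|\ z\in F(\epsilon/2)\big].$$

We have $b_i(z,w)\le p_i(z)+2$ by (3), and $p_i(w)\le p_i(z)+1$. So for $z\in F(\epsilon/2)$,

$$p_i((1-\delta)z+\delta w)=(1-\delta)^2p_i(z)+2\delta(1-\delta)b_i(z,w)+\delta^2p_i(w)\le p_i(z)+4\delta\le\epsilon .$$

Thus $Ez$ is an average of points of $F(\epsilon)$. ∎

## 3 The Lower Bound.

We first construct a large system of quadratic equations that has no approximate solution but survives many iterations. We then compress it into a small number of inequalities.

### 3.1 A System of Equations on a Binary Tree.

Fix integers $\beta\ge2$ and $L\ge1$, and let

$$T=\beta^L,\qquad\eta=\frac1{200L},\qquad\Omega=\{-1,1\}^T .$$

Every string is given the dummy coordinate $\omega_0=1$. For $\omega,\omega'\in\Omega$, let $\tau=\tau(\omega,\omega')\in\{0,\dots,T\}$ be the length of their longest common prefix.

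For $1\le u<T$, obtain $u^-$ from $u$ by replacing its least significant nonzero digit in base $\beta$ by zero. Let $J_u=\{u^-,\dots,u-1\}$. Writing $[\,\cdot\,]$ for an indicator, define matrices indexed by $\Omega\times\Omega$:

$$\begin{aligned}A_t(\omega,\omega')&=[\tau=t]\;\omega_t&&(0\le t\le T),\\ G_{u,\sigma}(\omega,\omega')&=[\tau\in J_u]\Big(\tfrac14-[\omega_{u+1}=\omega'_{u+1}=\sigma]\Big)&&(1\le u<T,\ \sigma=\pm1).\end{aligned}\tag{5}$$

They are symmetric, with entries in $[-1,1]$. For a probability vector $\mu$ on $\Omega$, put $K[\mu]=\mu^TKμ$. This is the expectation of $K(\omega,\omega')$ when $\omega$ and $\omega'$ are drawn independently from $\mu$.

For a string $w$ of length $|w|\le T$, let $\mu^w$ be uniform on the members of $\Omega$ that begin with $w$. Denote the two one-letter extensions of $w$ by $w+$ and $w-$.

**Lemma 3.1.** *If $|w|<T$, every matrix $K$ in (5) satisfies $K[\mu^{w+}]+K[\mu^{w-}]=0$.*

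*Proof:* Let $s=|w|+1$. Draw $\omega,\omega'$ independently, both from $\mu^{w+}$ or both from $\mu^{w-}$. Then $\tau\ge s$.

If $u\le s$, the event $\tau\in J_u$ is impossible. If $u>s$, it depends only on the first $u$ coordinates, and $\omega_{u+1},\omega'_{u+1}$ are uniform signs independent of these and of each other. In both cases $G_{u,\sigma}$ has mean zero.

The mean of $A_t$ is zero for $t<s$. It is also zero for $t>s$, since flipping coordinate $t$ in both strings preserves their distribution and $\tau$. For $t=s$ it is $\pm\Pr(\tau=s)$, with opposite signs for the two extensions. ∎

**Lemma 3.2.** *For every probability vector $\mu$ on $\Omega$, some matrix $K$ in (5) has $|K[\mu]|>\eta$.*

*Proof:* Suppose not. Draw $\omega,\omega'$ independently from $\mu$, and let $\delta_t=\Pr(\tau<t)$. Then $\delta_0=0$ and $\delta_{T+1}=1$.

For $t\le T$, the number $1-\delta_t$ is the sum of the squared probabilities of the prefixes of length $t$. It is at most the largest of those probabilities. Hence, if $w$ is a most probable prefix of length $t$,

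$$\Pr(\text{neither }\omega\text{ nor }\omega'\text{ begins with }w)\le\delta_t^2.\tag{6}$$

(i) Let $0\le t\le T$ and choose such a $w$. By (6),

$$\eta\ge w_tA_t[\mu]=\Pr(\tau=t)-2\Pr(\tau=t,\ \omega_t=\omega'_t=-w_t)\ge\delta_{t+1}-\delta_t-2\delta_t^2 .$$

Therefore

$$\delta_{t+1}\le\delta_t+2\delta_t^2+0.005.\tag{7}$$

(ii) Let $1\le t<T$, and let $w$ be a most probable prefix of length $t+1$. Let $U$ consist of the positive terms of the sequence $t,t^-,(t^-)^-,\dots$. Then $|U|\le L$, and the sets $J_u$ $(u\in U)$ partition $\{0,\dots,t-1\}$. Summing $G_{u,-w_{u+1}}[\mu]\le\eta$ over $U$ gives

$$\frac{\delta_t}4-\sum_{u\in U}\Pr\big(\tau\in J_u,\ \omega_{u+1}=\omega'_{u+1}=-w_{u+1}\big)\le L\eta .$$

The events in the sum are disjoint, and in each of them neither string begins with $w$. So (6) yields

$$\delta_t\le4\delta_{t+1}^2+0.02.\tag{8}$$

(iii) Suppose that $t\le T-1$ and $\delta_t\le0.05$. Two applications of (7) give $\delta_{t+1}\le0.06$ and $\delta_{t+2}\le0.075$. If $t+1<T$, then (8) improves the first bound to

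$$\delta_{t+1}\le4(0.075)^2+0.02<0.05 .$$

By induction from $\delta_0=0$, we obtain $\delta_{T-1}\le0.05$. Then $\delta_{T+1}\le0.075$, a contradiction. ∎

### 3.2 Reducing the Number of Constraints and the Dimension.

**Lemma 3.3.** *There are $m'\le4\cdot10^6L^4\beta\ln\beta$ linear combinations $Q_1,\dots,Q_{m'}$ of the matrices (5), with entries in $[-1/2,1/2]$, such that every probability vector $\mu$ satisfies*

$$\max_iQ_i[\mu]>\frac1{800L}.$$

*Proof:* Put all the $A_t$ in one group. Group the $G_{u,\sigma}$ according to $\sigma$ and to the position and value of the least significant nonzero digit of $u$. There are $1+2L(\beta-1)\le2L\beta$ groups, each with at most $T+1$ members.

In a group of the second kind, $u=a\beta^{\ell+1}+d\beta^\ell$ with $\ell$ and $d$ fixed. The sets $J_u\subset[a\beta^{\ell+1},(a+1)\beta^{\ell+1})$ are therefore disjoint. So the members $K_0,K_1,\dots$ of any one group have disjoint supports, and

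$$\sum_j|K_j[\mu]|\le1.\tag{9}$$

Let $r=\lceil24\eta^{-2}\ln T\rceil\le10^6L^3\ln\beta$. There exist $\chi^0,\dots,\chi^T\in\{-1,1\}^r$ with $|\langle\chi^j,\chi^l\rangle|\le r\eta/2$ whenever $j\ne l$. Indeed, by Hoeffding's inequality [7], independent uniform vectors fail with probability at most

$$T(T+1)e^{-r\eta^2/8}\le T(T+1)/T^3<1.$$

For each group, form $R_a=\sum_j\chi^j_aK_j$ for $a=1,\dots,r$. The supports of the $K_j$ are disjoint, so the entries of $R_a$ lie in $[-1,1]$. Let the $Q_i$ be all the matrices $\pm R_a/2$, over all groups. Their number is at most $4L\beta r$.

Suppose that $Q_i[\mu]\le1/(800L)=\eta/4$ for all $i$. Then $|R_a[\mu]|\le\eta/2$ in every group. We have

$$K_j[\mu]=\frac1r\sum_{a=1}^r\chi^j_aR_a[\mu]-\sum_{l\ne j}\frac{\langle\chi^j,\chi^l\rangle}r\,K_l[\mu],$$

so (9) gives $|K_j[\mu]|\le\eta$ for every member of every group. This contradicts Lemma 3.2. ∎

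**Theorem 3.4.** *Let $0<\epsilon\le10^{-5}$ and $m\ge\epsilon^{-5}$. There are an integer $T\ge m^{10^{-6}/\epsilon}$ and a normalized problem (1), with at most $m$ constraints, having the following properties.*

*(a) $0\le c^Tx\le1$ on $C_0$, and $F$ is a nondegenerate segment on which $c^Tx=0$.*

*(b) $c^Tx<1/2$ on $F(\epsilon)$.*

*(c) Every successive convex relaxation method has $\max\{c^Tx:x\in C_k\}=1$ for all $k\le T$.*

*In particular, none of $C_0,\dots,C_T$ is an $\epsilon$-convex-relaxation. The problem can be taken in either of two forms.*

*(I) $C_0=\Delta_n$ with $n=2^T+2$, the $p_i$ are quadratic forms with entries in $[-1/2,1/2]$, and $F$ is an edge of $\Delta_n$.*

*(II) $C_0$ is a polytope in $R^n$ with $n=O(m\epsilon^{-2}T^3)$.*

In form (I), both $C_0$ and $F$ have $\ell_1$-diameter 2, the $p_i$ are 1-Lipschitz on $C_0$ in the $\ell_1$ norm, and $|d^TQ_id|\le\|d\|_1^2/2$. Hence (2) has no analogue in which lengths and Hessians are measured in the $\ell_1$ norm, even with an extra factor polynomial in $m$.

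Form (II), with $m=\lceil\epsilon^{-5}\rceil$ and $\epsilon\to0$, shows that any bound $n^a\,\mathrm{poly}(m,1/\epsilon)$ for normalized problems must have $a\ge1/3$.

*Proof of Theorem 3.4:* Take $L=\lfloor1/(12800\epsilon)\rfloor\ge1/(25600\epsilon)$ and $\beta=\lceil m^{1/10}\rceil$. Then $T=\beta^L\ge m^{10^{-6}/\epsilon}$. Also,

$$4\cdot10^6L^4\le\epsilon^{-4}/4\le m^{4/5}/4,\qquad\beta\ln\beta\le\beta^2\le4m^{1/5},$$

so $m'\le m$ in Lemma 3.3.

(I) Index the coordinates by $\Omega$ and two extra symbols. Extend each $Q_i$ and each $\mu^w$ by zeros. Put $p_i(x)=x^TQ_ix$ and $c^Tx=\sum_{\omega\in\Omega}x_\omega$. This problem is normalized. By homogeneity and Lemma 3.3,

$$\max_ip_i(x)>\frac{(c^Tx)^2}{800L}\qquad\text{if }x\in\Delta_n\text{ and }c^Tx>0.\tag{10}$$

All the $p_i$ vanish on the edge where $c^Tx=0$. Since $\epsilon\le1/(12800L)$, properties (a) and (b) follow.

By Lemmas 2.1 and 3.1 and induction on $k$, we have $\mu^w\in C_k$ whenever $|w|+k\le T$. Taking the empty string proves (c).

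(II) We first factor the matrices $Q_i$. For $t<T$, the indicator $[\tau=t]$ is the inner product of the unit coordinate vectors labelled by the strings

$$(\omega_1,\dots,\omega_t,\omega_{t+1})\quad\text{and}\quad(\omega'_1,\dots,\omega'_t,-\omega'_{t+1}).$$

For $t=T$, use the labels $\omega$ and $\omega'$. On the set $\{\tau=t\}$, at most one matrix from (5) contributes to $2Q_i$. On this set, $2Q_i(\omega,\omega')$ is therefore a sum of two products $f(\omega)f'(\omega')$ with $|f|,|f'|\le1$. Taking a direct sum over $t$ and over these products, we write $Q_i(\omega,\omega')$ as the inner product of a vector depending on $\omega$ and a vector depending on $\omega'$. Both have squared norm at most $T+1$.

We use the Johnson–Lindenstrauss lemma [9] in its inner product form. Given $M\ge2$ vectors of squared norm at most $\Gamma$, and $0<\xi<1$, there is a linear map into dimension $O(\xi^{-2}\ln M)$ that changes their inner products by at most $\xi\Gamma$. Let $\zeta=1/(3200L)$, and apply the lemma with $M=2^{T+1}$ and $\xi=\zeta/(T+1)$. We obtain vectors $\phi_i(\omega),\psi_i(\omega)$ of dimension $O(L^2T^3)$ with

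$$|\langle\phi_i(\omega),\psi_i(\omega')\rangle-Q_i(\omega,\omega')|\le\zeta .$$

Introduce variables $((y_i,z_i)_{i\le m'},\lambda,\lambda')$. Define a linear map $\Phi$ by

$$\Phi e_\omega=\big((\phi_i(\omega),\psi_i(\omega))_{i\le m'},\,1,\,0\big),$$

and let it send the two extra vertices to $(0,0,0)$ and $(0,0,1)$. The new problem has initial set $\Phi(\Delta_{2^T+2})$, objective $\lambda$, and constraint functions $\tilde p_i=(\langle y_i,z_i\rangle-\zeta\lambda^2)/2$. It has $O(m\epsilon^{-2}T^3)$ variables.

At the point $\Phi x$, for $x$ in the simplex, we have $\lambda=c^Tx$ and

$$\tfrac12p_i(x)-\zeta\lambda^2\le\tilde p_i(\Phi x)\le\tfrac12p_i(x).$$

The range is thus at most $1/2+\zeta\le1$. The left inequality and (10) give $\max_i\tilde p_i>\lambda^2/(3200L)$ when $\lambda>0$. All the $\tilde p_i$ vanish on the segment where $\lambda=0$. This proves (a) and (b). The right inequality lets us repeat the induction in (I) with the points $\Phi\mu^w$, which proves (c). ∎

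## 4 The Upper Bound.

Repeated use of Lemma 2.2 turns a point of $C_k$ into a random path in $C_0$. Each point of the path may violate the constraints badly. We show that an average along the path, with harmonic weights, is nevertheless almost feasible.

### 4.1 Shifted Hilbert Kernels.

Let $h(d)=1/d$ for nonzero integers $d$, and let $h(0)=0$. Theorem 1.1 of Bañuelos and Kwaśnicki [1], the sharp form of an inequality of M. Riesz, gives

$$\|h*f\|_q\le\pi\cot\Big(\frac\pi{2q}\Big)\|f\|_q\le2q\|f\|_q\qquad(q\ge2)\tag{11}$$

for finitely supported sequences $f$ on the integers. For integers $1\le j\le N$, define

$$\kappa_j(d)=\frac{\mathrm{sgn}(d)}{j+|d|}\quad\text{if }|d|\le N-j,\qquad\kappa_j(d)=0\quad\text{otherwise}.$$

**Lemma 4.1.** *For $q\ge2$ and finitely supported $f$, we have $\|\kappa_j*f\|_q\le8q\|f\|_q$.*

*Proof:* For an integer $a\ge1$, let $u_a$ be the uniform probability vector on $\{-a,\dots,a\}$, and let $h_a(d)=h(d)\,[\,|d|>a\,]$. The sequence $h*u_a-h_a$ is odd. It is nonnegative for $d>a$ by convexity of $1/d$, and for $1\le d\le a$ by cancellation of opposite terms.

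Let $H_a=\sum_{l=1}^a1/l$, with $H_0=0$. For $D>a$ and $|s|\le a$, the sum $\sum_{d=1}^Dh(d+s)$ equals $H_{D+s}-H_s$ if $s\ge0$, and $H_{D+s}-H_{|s|-1}$ if $s<0$. Letting $D\to\infty$ and using $\sum_{s=0}^{a-1}H_s=aH_a-a$, we find

$$\sum_{d\ge1}(h*u_a-h_a)(d)=H_a-\frac{H_a+2\sum_{s=0}^{a-1}H_s}{2a+1}=\frac{2a}{2a+1}.$$

Thus $\|h*u_a-h_a\|_1\le2$.

The positive part of $\kappa_j$ is the positive part of $h_j-h_N$ shifted by $j$ places. That sequence has total variation at most $2/(j+1)$, so the shift changes it by at most 2 in the $\ell_1$ norm. By oddness, $\|\kappa_j-(h_j-h_N)\|_1\le4$. Consequently

$$\kappa_j=h*u_j-h*u_N+\rho\quad\text{with}\quad\|\rho\|_1\le8 .$$

Young's inequality and (11) bound the operator norm by $4q+8\le8q$. ∎

### 4.2 Complexity Analysis.

For a random variable $Z$, write $\|Z\|_q=(E|Z|^q)^{1/q}$ and $Z^+=\max\{Z,0\}$.

**Lemma 4.2.** *Let (1) be normalized. Consider the Full Model, or a Rank-2 Model with $C_0=\Delta_n$. Let $N\ge1$ be an integer, and let $x\in C_k$ with $k\ge2N$. Then there is a random point $z\in C_0$ such that $Ez=x$ and*

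$$\|p_i(z)^+\|_q\le\frac{80q}{H_N}\qquad(i=1,\dots,m;\ q\ge2).$$

*Proof:* (i) Start from $y_0=x$ and apply Lemma 2.2 repeatedly. This gives random pairs $(v_s,y_s)\in C_0\times C_{k-s}$ for $s=1,\dots,2N$. Let $E_s$ denote expectation conditional on the first $s$ pairs. Then

$$E_{s-1}v_s=E_{s-1}y_s=y_{s-1},\qquad E_{s-1}b_i(v_s,y_s)\le0.\tag{12}$$

Choose $t$ uniformly from $\{N+1,\dots,2N\}$, independently of the pairs, and put

$$z=\frac1{H_N}\sum_{j=1}^N\frac{v_{t-j}}j .$$

Then $z\in C_0$ and $Ez=x$.

Fix $i$ and omit it from the notation. Let $\theta_s=E_{s-1}b(v_s,y_s)\le0$. By (3), the values of $b$ on $C_0\times C_0$ and all the $\theta_s$ lie in one interval of length 3, and $p\le2$ on $C_0$. Expand $p(z)=b(z,z)$. The diagonal terms contribute at most $2\sum_jj^{-2}\le4$ to $H_N^2\,p(z)$. Since $\theta_s\le0$, we obtain

$$H_N^2\,p(z)\le4+2\sum_{j=1}^ND_{j,t}+2\sum_{j=1}^N\frac{S_{j,t}}j,\tag{13}$$

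where

$$D_{j,t}=\frac1j\sum_{l=j+1}^N\frac{b(v_{t-l},v_{t-j})-b(v_{t-l},y_{t-j})}l,\qquad S_{j,t}=\sum_{l=j+1}^N\frac{b(v_{t-l},y_{t-j})-\theta_{t-l}}l .$$

(ii) For fixed $t$, the variable $D_{j,t}$ is determined by the first $t-j$ pairs, and $E_{t-j-1}D_{j,t}=0$ by (12). Thus $D_{N,t},\dots,D_{1,t}$ are martingale differences, with $|D_{j,t}|\le3H_N/j$.

Burkholder's inequality [3] states that martingale differences satisfy $\|\sum D_j\|_q\le(q-1)\|(\sum D_j^2)^{1/2}\|_q$ for $q\ge2$. Applying it for each value of $t$ gives

$$\Big\|\sum_jD_{j,t}\Big\|_q\le3qH_N\,\frac{\pi}{\sqrt6}\le4qH_N.\tag{14}$$

(iii) Define a random sequence by $f(s)=b(v_s,y_{2N})-\theta_s$ for $1\le s\le2N$, and $f(s)=0$ otherwise. Then $|f|\le3$. For $1\le r\le2N$, relation (12) gives

$$E_rf(s)=\begin{cases}b(v_s,y_r)-\theta_s&\text{if }1\le s\le r,\\0&\text{if }s>r.\end{cases}$$

The negative half of the kernel $\kappa_j$ therefore disappears under conditional expectation. For each fixed $t$,

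$$S_{j,t}=E_{t-j}\big[(\kappa_j*f)(t-j)\big].$$

Now average over $t$. Jensen's inequality and Lemma 4.1 yield

$$E|S_{j,t}|^q\le\frac1N\,E\sum_r|(\kappa_j*f)(r)|^q\le\frac1N\,(8q)^q\cdot2N\cdot3^q .$$

Hence $\|S_{j,t}\|_q\le24\sqrt2\,q\le34q$.

Combining this with (13) and (14), we obtain

$$H_N^2\,\|p(z)^+\|_q\le4+8qH_N+68qH_N\le80qH_N .\qquad∎$$

**Theorem 4.3.** *Let (1) be normalized and $0<\epsilon\le1$. Consider the Full Model with any $C_0$, or a Rank-2 Model with $C_0=\Delta_n$. Then $C_k$ is an $\epsilon$-convex-relaxation of $F$ whenever*

$$k\ge(8m/\epsilon)^{440/\epsilon}.$$

No assumption on $\mathrm{diam}(F)$ is needed. If $F(\epsilon)$ is empty, the theorem bounds the number of iterations that detect infeasibility.

*Proof of Theorem 4.3:* Put $q=\ln(8m/\epsilon)>2$ and $N=\lceil e^{435q/\epsilon}\rceil$. Then $2N\le k$ and $H_N\ge\ln N\ge160eq/\epsilon$. Let $x\in C_k$, and take $z$ from Lemma 4.2. Markov's inequality gives

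$$\Pr\big(z\notin F(\epsilon/2)\big)\le m\Big(\frac{160q}{\epsilon H_N}\Big)^q\le me^{-q}=\frac\epsilon8 .$$

By Lemma 2.3, $x=Ez\in\text{c.hull}(F(\epsilon))$. ∎

**Corollary 4.4.** *Let $0<\epsilon\le10^{-5}$ and $m\ge\epsilon^{-5}$. Consider normalized problems with at most $m$ constraints, in all dimensions. For the Full Model, the worst-case number of iterations to reach an $\epsilon$-convex-relaxation is $m^{\Theta(1/\epsilon)}$. The same is true for each Rank-2 Model on the standard simplex.*

*Proof:* Here $8m/\epsilon\le m^2$. Apply Theorems 3.4(I) and 4.3. ∎

## 5 Concluding Discussions.

(A) Theorem 4.3 does not extend to the Spherical-SDP Model, even with one constraint. Let $C_0=\Delta_n$, $s\in\{-1,1\}^n$ and $p_1(x)=1-(s^Tx)^2/2$. This problem is normalized, and $F(\epsilon)$ is empty for $\epsilon<1/2$.

Put $y(t)=((1+t)e_1+(1-t)e_2)/2$. Suppose that $y(\pm a)\in C_k$ and $t^2=a^2-4/n\ge0$, and let

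$$X=y(t)y(t)^T+2ss^T/n^2.$$

Then $\hat p_1(y(t),X)\le0$ and $\mathrm{tr}\,X=\|y(\pm a)\|^2$. The pair $(y(t),\mathrm{tr}\,X)$ is thus a convex combination of the two pairs $(y(\pm a),\|y(\pm a)\|^2)$, so it satisfies every linearized spherical inequality. Hence $y(\pm t)\in C_{k+1}$. Starting from $a=1$, we find that $C_k\ne\emptyset$ for all $k\le n/4$.

(B) On the simplex, a single lifting of higher degree avoids the exponential cost. The degree-$N$ reformulation-linearization relaxation [15] consists of the points $\mathcal L(x)$, where $\mathcal L$ is a linear functional on polynomials of degree at most $N$. Its conditions include $\mathcal L(1)=1$ and

$$\mathcal L(x^\alpha)\ge0,\qquad\mathcal L\big(x^\alpha(\mathbf 1^Tx-1)\big)=0,\qquad\mathcal L(x^\alpha p_i)\le0$$

for all monomials $x^\alpha$ of admissible degree. For a normalized problem and $\epsilon\le1$, every even $N\ge144\epsilon^{-2}\ln(8m/\epsilon)$ gives $\mathcal L(x)\in\text{c.hull}(F(\epsilon))$.

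The proof is a standard sampling argument. Give $(v_1,\dots,v_N)=(e_{j_1},\dots,e_{j_N})$ the probability $\mathcal L(x_{j_1}\cdots x_{j_N})$, and let $z$ be the average of the $v_s$. Then $Ez=\mathcal L(x)$. For $s\ne t$, the variable $b_i(v_s,v_t)$ has nonpositive mean conditional on the remaining $v$'s.

Let $U_i$ be the average of $b_i(v_s,v_t)$ over $s\ne t$. Following Hoeffding [7], write $U_i$ as an average over perfect matchings of $\{1,\dots,N\}$. Jensen's inequality, Hoeffding's lemma and (3) give $Ee^{\theta U_i}\le e^{9\theta^2/(4N)}$ for $\theta>0$. Hence

$$\Pr(U_i>\epsilon/4)\le e^{-N\epsilon^2/144}\le\frac{\epsilon}{8m}.$$

Since $p_i(z)\le2/N+U_i^+$ and $2/N\le\epsilon/4$, Lemma 2.3 applies. So the problem of Theorem 3.4(I), which needs $m^{\Omega(1/\epsilon)}$ successive relaxations, is solved to accuracy $\epsilon$ at degree $O(\epsilon^{-2}\ln m)$.

(C) Two questions remain open. We have not determined the worst case when $m$ is small compared with $1/\epsilon$, in particular when $m$ is fixed. We also do not know the least dimension in which the lower bound of Theorem 3.4 can occur.
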